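\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\title{Out-of-Sample Extensions by Comparison of Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $k$ be a kernel on a data set $X$ made up of a training set $\bX$ and a test set $\bZ$. The Nystr\"om formula extends the kernel PCA embedding of $\bX$ to all of $X$. J.~Wang proved that this extension splits the reproducing kernel Hilbert space of $k$ into two orthogonal parts, and that it is exact precisely when the residual part is trivial. This paper gives a simpler proof. We start from the isometry that sends each kernel section on $\bX$ to the corresponding section on $X$. One comparison of Fourier coefficients shows that this isometry is the Nystr\"om operator, and the theorem follows. The argument is the same for finite and infinite training sets and for kernels of finite and infinite rank.
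\end{abstract}

\section{Introduction}

Kernel methods for \emph{dimensionality reduction} (DR), such as kernel PCA \cite{SSM}, represent a data point by the values of the eigenfunctions of a kernel. These functions are computed on a training set $\bX$. When a test set $\bZ$ arrives, one can retrain on $X=\bX\cup\bZ$, or one can continue the old eigenfunctions to $\bZ$ by the Nystr\"om formula \cite{Bengio,CL}. The latter procedure is an \emph{out-of-sample extension}.

The main theorem of Wang \cite[Theorem 10]{Wang} compares the two procedures. Let $H$ be the reproducing kernel Hilbert space (RKHS) of the kernel $k$ on $X$, and let $\hat k$ be the kernel formed from the extended features. The theorem says that $k-\hat k$ is again a kernel, that its RKHS is the orthogonal complement of the extended features in $H$, and that extending agrees with retraining if and only if this complement is zero.

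The proofs known to us follow two routes. The first, found in Coifman and Lafon \cite{CL} and in \cite{Wang}, starts from the integral operator; a concise account of its main computation is in \cite[Section 2.1]{GGH}. One checks that the Nystr\"om integrals belong to $H$, moves the inner product of $H$ under the integral sign to compute an adjoint, and then uses the eigenvalue equation to obtain orthonormality. The version in \cite{Wang} also uses an integral formula for the inner product on the training space, and Aronszajn's results \cite{Aron} on restrictions, sums and differences of kernels. The second route is for finite training sets. One projects onto the span of the training sections $k(\cdot,\by)$ and solves the normal equations with the inverse or pseudo-inverse of the Gram matrix; see \cite[Appendix B.5]{HOL}, \cite{WKS} and \cite[Section 2]{Fang}. Diagonalizing that matrix then recovers $\hat k$.

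Our aim is to remove these computations. We do not verify any property of the Nystr\"om integrals directly. We take a map that is visibly an isometry into $H$, and observe that the Nystr\"om formula is the formula for its Fourier coefficients. This step gives at once that the integrals exist, belong to $H$ and are orthonormal. It requires no eigenvalue equation, no exchange of an RKHS inner product with an integral, no matrix inversion, and none of the three results of Aronszajn just mentioned. It also covers infinite rank, which is asserted in \cite{Wang} but not written out there.

The tools are classical. Matching two families of vectors with equal Gram matrices is the ``lurking isometry'' argument of interpolation theory \cite{AM}. The isometry used here underlies Aronszajn's restriction theorem, and Das and Giannakis \cite{DG} use it to regard the Nystr\"om operator as a map into the larger RKHS. Finding the kernel of a closed subspace by projection also goes back to \cite{Aron}, and our proof shares that last step with the earlier ones. What we contribute is the short derivation of Lemma~\ref{lem}.

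Section 2 fixes the setting, and Section 3 proves the theorem. The remaining two sections are not needed for the proof. Section 4 corrects an error estimate of \cite{Wang}, and Section 5 obtains Diffusion Maps as a special case.

\section{Preliminary}

We keep the setting of \cite{Wang}. The set $X=\bX\cup\bZ$ carries a finite positive measure $\mu$, the subset $\bX$ is measurable, and bold letters $\bx,\by$ denote points of $\bX$. All functions are real, and $\mathbb{R}^\infty$ means $\ell^2$.

\begin{definition}
A Mercer kernel on $X$ is a bounded, symmetric, positive semi-definite function on $X^2$.
\end{definition}

Fix a Mercer kernel $k$ with $|k|\le M$, and write $k_y=k(\cdot,y)$. The only result on kernels that we quote is the Moore--Aronszajn theorem \cite{Aron}, which is needed to state the problem: there is exactly one Hilbert space $H$ of functions on $X$ that contains every $k_y$ and satisfies
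\[
\langle f,k_y\rangle_H=f(y),\qquad f\in H,\ y\in X.
\]
By this identity, the $k_y$ span a dense subspace, and convergence in $H$ implies pointwise convergence. Let $\bk$ be the restriction of $k$ to $\bX^2$, with RKHS $\bH$ and sections $\bk_\by=\bk(\cdot,\by)$.

As in \cite{Wang}, both kernels are given with spectral decompositions that hold at every pair of points:
\begin{align}
\bk(\bx,\by)&=\sum_{j=1}^d\psi_j(\bx)\psi_j(\by),&
\int_\bX\psi_i\psi_j\,d\mu&=\sigma_j\delta_{ij},\label{eq:train}\\
k(x,y)&=\sum_{j=1}^m\phi_j(x)\phi_j(y),&
\int_X\phi_i\phi_j\,d\mu&=\lambda_j\delta_{ij}.\label{eq:full}
\end{align}
Here $d,m\le\infty$, and the sequences $(\sigma_j)$ and $(\lambda_j)$ are positive and nonincreasing. The map $\Psi=(\psi_j):\bX\to\mathbb{R}^d$ is the DR of the training set, and $\Phi=(\phi_j):X\to\mathbb{R}^m$ is the DR obtained by retraining.

The next proposition is the usual formula for Fourier coefficients. Its last assertion belongs to the setting of \cite{Wang}, and we prove it for completeness.

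\begin{proposition}\label{pro}
If $c\in\mathbb{R}^d$ and $\bff(\by)=\sum_jc_j\psi_j(\by)$ for $\by\in\bX$, then
\begin{equation}\label{eq:coef}
c_j=\frac1{\sigma_j}\int_\bX\bff(\by)\psi_j(\by)\,d\mu(\by).
\end{equation}
Moreover, $\{\psi_j\}$ and $\{\phi_j\}$ are orthonormal bases of $\bH$ and $H$, respectively.
\end{proposition}

\begin{proof}
The series converges pointwise by the Cauchy--Schwarz inequality. It converges in $L^2(\bX,\mu)$ because its terms are orthogonal and $\sigma_j\le\sigma_1$. The two limits agree almost everywhere, which gives \eqref{eq:coef}. Thus $\bff$ determines $c$, and these functions, normed by $\|c\|$, form a Hilbert space with orthonormal basis $\{\psi_j\}$. By \eqref{eq:train} this space contains $\bk_\by=\sum_j\psi_j(\by)\psi_j$, and $\langle\bff,\bk_\by\rangle=\sum_jc_j\psi_j(\by)=\bff(\by)$. So it is $\bH$. The same argument applies to $H$.
\end{proof}

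\section{Out-of-Sample Extension for Kernel PCA}

\begin{definition}\label{def}
The Nystr\"om extension $\bT$ is given by
\begin{equation}\label{eq:nys}
\hat\psi_j(x)=\frac1{\sigma_j}\int_\bX k(x,\by)\psi_j(\by)\,d\mu(\by)\quad(x\in X),
\qquad
\bT\Big(\sum_jc_j\psi_j\Big)=\sum_jc_j\hat\psi_j .
\end{equation}
We set
\[
\hat\Psi=(\hat\psi_j),\qquad \hat H=\bT(\bH),\qquad P=\bT\bT^*,\qquad
\hat k(x,y)=\sum_j\hat\psi_j(x)\hat\psi_j(y).
\]
The extension is exact if $\hat\Psi=O\Phi$ for an orthogonal transformation $O$ of $\mathbb{R}^m$ onto $\mathbb{R}^d$.
\end{definition}

The role of $O$ is explained after the theorem. The following lemma shows in particular that all these objects are well defined.

\begin{lemma}\label{lem}
$\bT$ is a linear isometry of $\bH$ into $H$, and $\bT\bk_\by=k_\by$ for every $\by\in\bX$.
\end{lemma}

\begin{proof}
The finite sums $\sum_ia_i\bk_{\by_i}\in\bH$ and $\sum_ia_ik_{\by_i}\in H$ have the same squared norm, namely $\sum_{i,l}a_ia_lk(\by_i,\by_l)$. Hence $\bk_\by\mapsto k_\by$ extends, by linearity and continuity, to an isometry $U:\bH\to H$. Apply $U$ to $\bk_\by=\sum_j\psi_j(\by)\psi_j$ and evaluate at $x\in X$:
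\[
k(x,\by)=\sum_j(U\psi_j)(x)\,\psi_j(\by),\qquad\by\in\bX.
\]
The coefficients $(U\psi_j)(x)=\langle U\psi_j,k_x\rangle_H$ are square-summable by Bessel's inequality. By \eqref{eq:coef}, they are the numbers $\hat\psi_j(x)$ of \eqref{eq:nys}. So $U\psi_j=\hat\psi_j$ for all $j$, that is, $U=\bT$.
\end{proof}

We can now prove Wang's theorem, together with the facts about $P$ and $\bT^*$ that precede it in \cite{Wang}.

\begin{theorem}\label{main}
The operator $P$ is the orthogonal projection of $H$ onto $\hat H$, and $\bT^*f=f|_\bX$ for $f\in H$. The difference $k_0=k-\hat k$ is a Mercer kernel, and its RKHS is
\[
H_0=(I-P)(H)=\{f\in H:\ \bT^*f=0\},
\]
with the inner product of $H$. Thus $H=\hat H\oplus H_0$ and $\hat H\perp H_0$. Moreover, the following are equivalent:
\[
\text{(a) } H_0=\{0\};\qquad\text{(b) the extension is exact};\qquad\text{(c) } k=\hat k.
\]
\end{theorem}

\begin{proof}
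Since $\bT$ is an isometry, its range $\hat H$ is closed and has the orthonormal basis $\{\hat\psi_j\}$, the operator $P=\bT\bT^*$ is the orthogonal projection onto $\hat H$, and $\hat H^\perp=(I-P)(H)=\ker\bT^*$. Also $(\bT^*f)(\by)=\langle f,\bT\bk_\by\rangle_H=f(\by)$.

For $y\in X$ we have $Pk_y=\sum_j\hat\psi_j(y)\hat\psi_j=\hat k(\cdot,y)$. Therefore
\begin{equation}\label{eq:res}
k_0(\cdot,y)=(I-P)k_y .
\end{equation}
This vector lies in $\hat H^\perp$, and its inner product with any $f\in\hat H^\perp$ is $f(y)$. So $k_0$ is the reproducing kernel of $\hat H^\perp$, and $H_0=\hat H^\perp$. In particular, $k_0(x,y)=\langle(I-P)k_x,(I-P)k_y\rangle_H$ is symmetric, positive semi-definite and bounded by $M$.

If (a) holds, then $\hat\Psi(x)$ and $\Phi(x)$ are the coordinates of $k_x$ in two orthonormal bases of $H$, and the change of basis gives (b). If (b) holds, then $\hat k(x,y)=\hat\Psi(x)\cdot\hat\Psi(y)=\Phi(x)\cdot\Phi(y)=k(x,y)$, which is (c). If (c) holds, then $k_0=0$, which gives (a).
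\end{proof}

\noindent\textbf{Remark.} Exactness is written as $\hat\Psi(X)=\Phi(X)$ in \cite[Definition 7]{Wang}, while Section 4 of that paper identifies DRs that differ by an orthogonal transformation. Literal equality $\hat\Psi=\Phi$ is the case $O=I$, so it implies (a) and (c). For the converse the identification is necessary. Take $k(x,y)=x^Ty$, the counting measure, $\bX=\{(2,0),(0,1)\}$ and $\bZ=\{(1,1)\}$. Up to signs, $\hat\psi_1$ and $\hat\psi_2$ are the two coordinate functions, so $\hat k=k$. But $\int_X\hat\psi_1\hat\psi_2\,d\mu=\pm1$, whereas $\int_X\phi_1\phi_2\,d\mu=0$.

\medskip
The minimal norm and vanishing properties \cite[Corollaries 11 and 13]{Wang} follow directly.

\begin{corollary}\label{cor}
For $\bff\in\bH$, the function $\bT\bff$ is the unique extension of $\bff$ of least norm in $H$. Also, $k_0(x,y)=0$ whenever $x$ or $y$ lies in $\bX$.
\end{corollary}

\begin{proof}
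We have $(\bT\bff)|_\bX=\bT^*\bT\bff=\bff$. Every extension in $H$ is therefore $\bT\bff+g$ with $g\in H_0$, and its squared norm is $\|\bT\bff\|_H^2+\|g\|_H^2$. For $\by\in\bX$ we have $k_\by=\bT\bk_\by\in\hat H$, so $k_0(\cdot,\by)=0$ by \eqref{eq:res}.
\end{proof}

\section{Estimate of the Extension Error}

For a kernel $a$, put $d_a^2(x,y)=a(x,x)+a(y,y)-2a(x,y)$. Write $|E|=\mu(E)$ and $\Tr(k_0)=\int_Xk_0(x,x)\,d\mu(x)$. The error considered in \cite{Wang} is
\[
\Delta=\frac1{|X|}\left(\iint_{X^2}\big|d_k^2-d_{\hat k}^2\big|\,d\mu\,d\mu\right)^{1/2}.
\]

\begin{proposition}
We have
\[
|X|^2\Delta^2=2|X|\Tr(k_0)-2\iint_{X^2}k_0\,d\mu\,d\mu\ \le\ 2|X|\Tr(k_0).
\]
\end{proposition}

\begin{proof}
Integrating $d_k^2-d_{\hat k}^2=d_{k_0}^2\ge0$ gives the equality. For an orthonormal basis $\{\xi_l\}$ of $H_0$ we have $k_0(x,y)=\sum_l\xi_l(x)\xi_l(y)$, with partial sums bounded by $M$. By dominated convergence, $\iint k_0\,d\mu\,d\mu=\sum_l(\int\xi_l\,d\mu)^2\ge0$.
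\end{proof}

In \cite[Theorem 18]{Wang} this bound is stated with $2|\bZ|\Tr(k_0)$ on the right. The argument there omits the pairs with one point in $\bX$ and one in $\bZ$, and that stronger bound is false. Take $n\ge2$ training points, one test point $z$, the counting measure and $k(x,y)=\delta_{xy}$. Then $k_0$ is the indicator function of the pair $(z,z)$. Hence $|X|^2\Delta^2=2n$, while $2|\bZ|\Tr(k_0)=2$.

\section{Out-of-Sample Extension for Diffusion Maps}

Sections 2 and 3 use neither the finiteness of $\mu$ nor any relation between the measures in \eqref{eq:train} and \eqref{eq:full}. For this reason Diffusion Maps need no separate proof. Let $w(x,y)=\exp(-\|x-y\|^2/\epsilon)$ on $X\subset\mathbb{R}^D$, and let $\bS(\bx)=\int_\bX w(\bx,\by)\,d\mu(\by)$. Write the spectral decomposition of the diffusion kernel on the training set as
\[
\frac{w(\bx,\by)}{\sqrt{\bS(\bx)\bS(\by)}}=\sum_j\tilde\psi_j(\bx)\tilde\psi_j(\by),
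\qquad\int_\bX\tilde\psi_i\tilde\psi_j\,d\mu=\sigma_j\delta_{ij}.
\]
The weighted features $\psi_j=\sqrt{\bS}\,\tilde\psi_j$ satisfy \eqref{eq:train} for the kernel $w$ and the measure $d\mu/\bS$. The same construction on $X$ gives \eqref{eq:full}. Formula \eqref{eq:nys} becomes
\[
\hat\psi_j(x)=\frac1{\sigma_j}\int_\bX w(x,\by)\frac{\tilde\psi_j(\by)}{\sqrt{\bS(\by)}}\,d\mu(\by),
\]
which is the extension of \cite[Section 5]{Wang}. So Theorem~\ref{main} and Corollary~\ref{cor} hold for it, with $w$ in place of $k$.

\end{document}
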